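# A SHORT CONVERGENCE PROOF, AND A CORRECTION, FOR LINEARIZED ADMM IN VOLUME OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of *Provably Convergent Nonconvex Algorithm for Volume Optimization-Based Latent Component Analyses*. It asserts that linearized ADMM reaches a global optimum at rate $1/T$ whenever the initial point satisfies a trace–determinant inequality. That theorem is false, so it has no proof at full strength. We give counterexamples for bounded, sparse, nonnegative and admixture component analysis, for every step size. In the bounded case with small steps, the failure persists on an open set of initializations. We then give a short proof of a corrected theorem: in all four models the $1/T$ bound holds, and the iterates converge to a global optimum, if the step size is small and the initialization is near that optimum. The proof consists of one identity and one polyhedral error bound.

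## 1 INTRODUCTION

Several latent component models are fitted to a data matrix $X$ by solving

$$\underset{W}{\text{minimize}}\quad f(W)+g(WX),\qquad f(W)=-\tfrac12\log\det WW^\top. \tag{1}$$

The polyhedral convex function $g$ specifies the model:

- Bounded component analysis (BCA): $g$ is the indicator of $\{S:|S_{ij}|\le1\}$.
- Sparse component analysis (SCA): $g(S)=\sum_{ij}|S_{ij}|$.
- Nonnegative component analysis (NCA): $g(S)=\sum_{ij}S_{ij}$ if $S\ge0$, and $+\infty$ otherwise.
- Admixture component analysis (ACA): $g$ is the indicator of $\{S:S\ge0,\ \mathbf 1^\top S=\mathbf 1^\top\}$.

All matrices are real. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{off}E$ for the off-diagonal part of $E$.

### 1.1 Identifiability and Sufficient Scattering

Let $X=A_\natural S_\natural$, where $A_\natural$ has full column rank $k\ge2$ and $g(S_\natural)<\infty$. In SCA and NCA the rows of $S_\natural$ are scaled to unit $\ell_1$ norm, which is their optimal scale in (1). Put $\mathcal C=\{x\in\mathbb R^k:\sqrt{k-1}\,\|x\|\le\mathbf 1^\top x\}$. The matrix $S_\natural$ is *sufficiently scattered* if:

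- ACA: the convex hull of its columns contains $\{x\in\mathcal C:\mathbf 1^\top x=1\}$ (Fu et al., 2015; Lin et al., 2015).
- NCA: the conic hull of its columns contains $\mathcal C$ (Fu et al., 2018).
- BCA: $\{S_\natural\theta:\|\theta\|_1\le1\}$ contains the unit ball (Tatli & Erdogan, 2021).
- SCA: $\{S_\natural\theta:\|\theta\|_\infty\le1\}$ contains the unit ball (Hu & Huang, 2023).

Each condition forces $S_\natural$ to have rank $k$. We restrict (1) to matrices with $W=WXX^\dagger$. This is vacuous for square $A_\natural$, and is otherwise needed for (1) to be bounded below. All iterates computed below satisfy it.

### 1.2 This Paper

The source paper (Anonymous, n.d.) proposes the linearized ADMM (L-ADMM) iteration

$$\begin{cases}W_{t+1}=(S_t+U_t+\gamma S_t^{\dagger\top})X^\dagger\\ S_{t+1}=\operatorname{Prox}_{\gamma g}(W_{t+1}X-U_t)\\ U_{t+1}=U_t+S_{t+1}-W_{t+1}X.\end{cases} \tag{2}$$

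Let $L(W,S,\Lambda)=f(W)+g(S)+\langle\Lambda,S-WX\rangle$, let $L_\star$ be the optimal value, and let $\Lambda_\star$ be an optimal multiplier. The source's Theorem 3.1 assumes sufficient scattering and

$$\log|\det S_0S_\natural^\dagger|\le\max_{\Pi,D}\operatorname{Tr}\Pi DS_0S_\natural^\dagger-k, \tag{3}$$

where $\Pi$ ranges over permutation matrices and $D$ over diagonal sign matrices. It concludes that

$$\min_{1\le t\le T}L(W_t,S_t,\Lambda_\star)-L_\star\le\frac{C}{2\gamma T}, \tag{4}$$

where $C$ is a squared initial primal–dual distance. Our results are as follows.

1. **The stated theorem is false** in all four models, whatever the constant $C$ (Theorem 4.1). Taking small steps, setting $U_0=0$, or perturbing the initial point does not repair it (Proposition 4.2).
2. **A corrected theorem has a short proof** (Theorem 3.3). We replace (3) by a distance condition and bound the step size. The result is therefore local, and it falls short of the source's claim. It does control the absolute value of the gap, and it gives convergence of the iterates.

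The source's convex result, its Theorem 2.1, is correct. We begin with a compact proof of it at full strength. Earlier work and the origin of our tools are discussed in Appendix A.

## 2 LINEARIZED ADMM FOR CONVEX PROBLEMS

In this section only, $f$ and $g$ are general convex functions. We minimize $f(w)+g(s)$ subject to $Aw+Bs=c$. The Lagrangian is $L=f(w)+g(s)+\langle\lambda,Aw+Bs-c\rangle$, and $(w_\star,s_\star,\lambda_\star)$ is a solution with value $L_\star$. With the indexing used in the source's proof, L-ADMM reads

$$\begin{cases}s_{t+1}\in\arg\min_s\ g(s)+\frac1{2\gamma}\|Aw_t+Bs-c+u_t\|^2\\ u_{t+1}=u_t+Aw_t+Bs_{t+1}-c\\ w_{t+1}=\arg\min_w\ \langle\nabla f(\hat w),w\rangle+\frac1{2\gamma}\|Aw+Bs_{t+1}-c+u_{t+1}\|^2,\end{cases}$$

where $\hat w=A^\dagger(c-Bs_{t+1})$.

**Theorem 2.1.** *Suppose $\nabla f$ is $\ell$-Lipschitz, $A^\top A\succeq\mu I$ with $\mu>0$, and $0<\gamma\le\mu/\ell$. Put $z_t=A(w_t-w_\star)+u_t-\gamma\lambda_\star$. Then*

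$$\min_{1\le t\le T}L(w_t,s_t,\lambda_\star)-L_\star\le\frac{\|z_0\|^2}{2\gamma T}.$$

*Proof.* Drop the index $t+1$ and let $r=Aw+Bs-c=z-z_t$. The updates give $-B^\top u\in\gamma\,\partial g(s)$, $\gamma\nabla f(\hat w)=-A^\top(u+r)$ and $w-\hat w=A^\dagger r$. In particular $\gamma\ell\|w-\hat w\|^2\le\|r\|^2$. Convexity, together with smoothness of $f$ at $\hat w$, yields

$$\begin{aligned}\gamma\,(g(s)-g(s_\star))&\le-\langle u,B(s-s_\star)\rangle,\\ \gamma\,(f(w)-f(w_\star))&\le-\langle u+r,A(w-w_\star)\rangle+\tfrac12\|r\|^2.\end{aligned}$$

Add these and $\gamma\langle\lambda_\star,r\rangle$, using $r=A(w-w_\star)+B(s-s_\star)$:

$$\gamma\,(L(w,s,\lambda_\star)-L_\star)\le\tfrac12\|r\|^2-\langle r,z\rangle=\tfrac12\|z_t\|^2-\tfrac12\|z_{t+1}\|^2.$$

Now sum over $t=0,\dots,T-1$. □

**Remark.** The tangent inequality used for $f$ fails for the volume term, even locally. For every nonzero skew-symmetric $E$ we have $-\log\det(I+E)<0=-\operatorname{Tr}E$. The negative curvature comes only from off-diagonal entries, and we will offset it by linear growth of $g$ in those entries.

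## 3 L-ADMM FOR VOLUME OPTIMIZATION

### 3.1 Rigid Factorizations

Consider a factorization $X=A_\star S_\star$ of inner dimension $k$, with $g(S_\star)<\infty$. Call $S_\star$ *rigid* if, for all $k\times k$ matrices $M$,

$$g(MS_\star)-g(S_\star)\ge\operatorname{Tr}M-k,\quad\text{with equality only if $M$ is diagonal.} \tag{5}$$

The next two lemmas are proved in Appendix B.

**Lemma 3.1.** *If $S_\natural$ is sufficiently scattered, then it is rigid and $A_\natural^\dagger$ is a global minimizer of (1).*

**Lemma 3.2.** *Let $S_\star$ be rigid, with smallest singular value $\sigma$. There is a multiplier $\Lambda_\star$ with $-\Lambda_\star\in\partial g(S_\star)$ and $\Lambda_\star S_\star^\top=-I$. For any such multiplier, put*

$$b(S)=g(S)-g(S_\star)+\langle\Lambda_\star,S-S_\star\rangle\ge0.$$

*Then there is $\kappa\ge1$ such that, for all $E$ and $S$,*

$$\|\operatorname{off}E\|\le\kappa\big(b(S)+\|(I+E)S_\star-S\|/\sigma\big). \tag{6}$$

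Write $W_\star=A_\star^\dagger$ and $L_\star=f(W_\star)+g(S_\star)$. Every admissible $W$ has the form $(I+E)W_\star$, and substitution gives

$$L(W,S,\Lambda_\star)-L_\star=b(S)+\operatorname{Tr}E-\log|\det(I+E)|. \tag{7}$$

### 3.2 Convergence to a Global Optimum

For $t\ge1$, define

$$d_t=\|W_tX-S_\star-U_{t-1}+\gamma\Lambda_\star\|,\qquad \operatorname{gap}_t=L(W_{t+1},S_t,\Lambda_\star)-L_\star.$$

These are the quantities of Theorem 2.1 under the correspondence $w_t=W_{t+1}$ and $Aw=-WX$. In particular, $d_1=\|z_0\|$.

**Theorem 3.3.** *Let $S_\star$ be rigid, and let $\sigma,\Lambda_\star,\kappa$ be as in Lemma 3.2. Run (2) with*

$$0<\gamma\le\frac{\sigma^2}{64\kappa^2},\qquad d_1\le\frac{\sigma}{20\kappa}.$$

*Then $\|S_t-S_\star\|\le d_1$ and $\|W_{t+1}X-S_\star\|\le2d_1$ for all $t\ge1$. Moreover $(W_t,S_t)\to(W_\star,S_\star)$, and*

$$\min_{1\le t\le T}|\operatorname{gap}_t|\le\frac1T\sum_{t=1}^T|\operatorname{gap}_t|\le\frac54\cdot\frac{d_1^2}{2\gamma T}. \tag{8}$$

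*If $d_1\le\sqrt\gamma/(8\kappa)$, the factor $5/4$ can be dropped.*

By Lemma 3.1, the theorem applies to the global optimum $S_\natural$ in each model. It also applies to the row permutations of $S_\natural$ and, in BCA and SCA, to their sign changes.

*Proof.* Fix $t\ge1$ and assume inductively that $d_t\le d_1$. Write

$$S=S_t,\quad \Delta=S-S_\star,\quad \Gamma=\gamma\Lambda_\star-U_t,\quad V=W_{t+1}X-S_\star=ES_\star,\quad R=V-\Delta,$$

and put $e=\|E\|$ and $b=b(S)$. Then $d_{t+1}=\|V+\Gamma\|$, and the $U$ update gives $d_t=\|\Delta+\Gamma\|$.

*The identity.* The proximal step says that $-U_t\in\gamma\,\partial g(S)$, so $\langle\Gamma,\Delta\rangle\ge\gamma b\ge0$. Hence both $\|\Delta\|$ and $\|\Delta-\Gamma\|$ are at most $d_t\le\sigma/20$. It follows that $S$ has full row rank, that $\|S^\dagger\|_2\le20/(19\sigma)$, and that

$$K:=\Delta S^\dagger=I-S_\star S^\dagger\quad\text{satisfies}\quad\|K\|\le\frac{20d_t}{19\sigma}\le\frac1{19}.$$

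Let $P=X^\dagger X=S_\star^\dagger S_\star$. Since $\Lambda_\star P=-S_\star^{\dagger\top}$ and $PS^\dagger-S_\star^\dagger=-S_\star^\dagger K$, the $W$ update becomes

$$V=(\Delta-\Gamma)P-\gamma(S_\star^\dagger K)^\top. \tag{9}$$

Thus $\|V\|\le2d_t$ and $e\le2d_t/\sigma\le1/(10\kappa)$. Pairing (9) with $V=VP$ gives $\langle\Gamma,V\rangle=\langle\Delta-V,V\rangle-\gamma\operatorname{Tr}EK$. Substitute this into the expansion of $\|\Delta+\Gamma\|^2-\|V+\Gamma\|^2$ to obtain

$$d_t^2-d_{t+1}^2=\|R\|^2+2\langle\Gamma,\Delta\rangle+2\gamma\operatorname{Tr}EK. \tag{10}$$

*The estimate.* Only the last term of (10) can be negative. From $\Delta=ES_\star-R$ we get $K=E-EK-RS^\dagger$. Also $\operatorname{Tr}E^2\ge e^2-2\|\operatorname{off}E\|^2\ge e^2-2e\|\operatorname{off}E\|$. Using (6) and $\kappa\ge1$,

$$\operatorname{Tr}EK\ \ge\ \operatorname{Tr}E^2-\frac{e^2}{19}-\frac{2e\|R\|}{\sigma}\ \ge\ \frac{18}{19}e^2-2\kappa eb-\frac{4\kappa e\|R\|}{\sigma}.$$

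The step size bound gives $4\kappa e\|R\|/\sigma\le e^2/4+\|R\|^2/(4\gamma)$. As $\frac{18}{19}-\frac14\ge\frac23$, identity (10) yields

$$\frac{d_t^2-d_{t+1}^2}{2\gamma}\ \ge\ (1-2\kappa e)\,b+\frac23e^2+\frac{\|R\|^2}{4\gamma},\qquad 1-2\kappa e\ge\frac45. \tag{11}$$

*Summation.* By (11), $d_{t+1}\le d_t$, which closes the induction. Summing (11) shows that $E\to0$ and $R\to0$, so the iterates converge as claimed. Since $|\operatorname{Tr}E^j|\le e^j$ for $j\ge2$ and $e\le1/10$, the power series of $\log\det$ in (7) gives

$$|\operatorname{gap}_t|\le b+\sum_{j\ge2}\frac{e^j}{j}\le b+\frac59e^2.$$

The right side of (11) is therefore at least $\frac45|\operatorname{gap}_t|$, and (8) follows by telescoping.

Finally, suppose $d_1\le\sqrt\gamma/(8\kappa)$. Since $d_t-d_{t+1}\le\|R\|$, inequality (11) gives $\frac45b\le d_1\|R\|/\gamma$. Hence

$$2\kappa eb\le\frac{5e\|R\|}{16\sqrt\gamma}\le\frac{e^2}9+\frac{\|R\|^2}{4\gamma}.$$

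The right side of (11) is now at least $b+\frac59e^2\ge|\operatorname{gap}_t|$. □

**Remark.** The initialization does not require knowledge of $\Lambda_\star$. The first $W$ update gives

$$\max\{d_1,\ \|W_1X-S_\star\|\}\le\|S_0-S_\star\|+\|U_0\|+\gamma\big(\|S_0^\dagger\|+\|\Lambda_\star\|\big). \tag{12}$$

So $U_0=0$ and $\|S_0-S_\star\|\le\sigma/(40\kappa)$ suffice for (8) whenever $\gamma$ is small enough.

## 4 COUNTEREXAMPLES

We now show that (3) cannot serve as the initialization condition. In this section $L_\star$ always denotes the global optimal value.

**Theorem 4.1.** *Each of the four models has a sufficiently scattered instance, a matrix $S_0$ satisfying (3) strictly, and a number $\delta>0$ with the following property. For every $\gamma>0$ there is $U_0$ such that the iterates of (2) are constant and*

$$L(W_t,S_t,\Lambda)-L_\star=\delta\qquad\text{for all }t\ge1\text{ and all }\Lambda.$$

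*In particular, (4) fails for large $T$, whatever the constant $C$.*

*Proof.* Take $A_\natural=I$. We look for an invertible $M$ and a matrix $G$ such that $\bar S=MS_\natural$ satisfies

$$g(\bar S)=g(S_\natural),\qquad G\in\partial g(\bar S),\qquad G\bar S^\top=I. \tag{13}$$

Then $GX^\dagger X=\bar S^{\dagger\top}$. Starting from $(S_0,U_0)=(\bar S,-\gamma G)$, iteration (2) gives $W_1X=\bar S$, $S_1=\operatorname{Prox}_{\gamma g}(\bar S+\gamma G)=\bar S$ and $U_1=U_0$. The iterates are thus constant and satisfy $S_t=W_tX$. By Lemma 3.1 the gap is $\delta=-\log|\det M|$, for every $\Lambda$.

*NCA and ACA.* Take $k=4$ and $S_\natural=I$, which is sufficiently scattered. With $J$ the all-ones matrix, set $M=(J-I)/3$ and $G=J-3I$. Then $M$ is column stochastic and $GM^\top=I$. The entries of $G$ equal $1$ on the support of $M$ and $-2$ elsewhere, so $G\in\partial g(M)$ in both models. The eigenvalues of $M$ are $1,-\frac13,-\frac13,-\frac13$, so $\delta=\log27$. A cyclic permutation gives $\operatorname{Tr}\Pi M-4=-\frac83>-\log27$, which is (3).

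*SCA.* Take $k=16$ and $S_\natural=I$, again sufficiently scattered. Let $H$ be a Hadamard matrix, so $H_{ij}=\pm1$ and $HH^\top=16I$. Then $M=H/16$ and $G=H$ satisfy (13), and $\delta=16\log4>16$. A choice of signs $D$ makes the right side of (3) at least $-16$, so (3) holds strictly.

*BCA.* With the same $H$ and the standard basis $\mathbf e_1,\dots,\mathbf e_{16}$, let

$$\mathcal K=\operatorname{conv}\{\pm\mathbf e_j,\ \pm H^\top\mathbf e_j/12:\ 1\le j\le16\}.$$

Take the vertices of the polar polytope $\mathcal K^\circ$ as the columns of $S_\natural$. Then $\mathcal K=\{m:\|m^\top S_\natural\|_\infty\le1\}$. Since $\mathbf e_j\in\mathcal K$, we have $g(S_\natural)=0$. Since $\mathcal K$ lies in the unit ball, $\mathcal K^\circ$ contains that ball, so $S_\natural$ is sufficiently scattered.

Set $M=H/12$. For a square matrix $N$, we have $g(N\bar S)=0$ exactly when every row of $N$ lies in

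$$M^{-\top}\mathcal K=\operatorname{conv}\{\pm\tfrac34H\mathbf e_j,\ \pm\mathbf e_j\}.$$

On this polytope the $i$th coordinate is at most $1$, with equality only at $\mathbf e_i$. Hence $\bar S$ is rigid, and Lemma 3.2 supplies $G$. Here $\delta=16\log3>16$, so (3) holds strictly, as for SCA. □

These instances are also identifiable. Equality in the proof of Lemma 3.1 forces the rows of any optimal $W$ to have unit Euclidean norm. In the BCA instance, the only unit vectors of $\mathcal K$ are $\pm\mathbf e_j$. In the other instances, the $\ell_1$ norms of the rows must sum to $k$, so each row has a single nonzero entry.

**Proposition 4.2.** *In the BCA instance, fix any $\Lambda$. There are $\gamma_0>0$ and an open neighborhood of $(\bar S,0)$ such that, for all $(S_0,U_0)$ in it and all $0<\gamma\le\gamma_0$, condition (3) holds, $S_t\to\bar S$, and $L(W_t,S_t,\Lambda)-L_\star\ge16$ for every $t\ge1$.*

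*Proof.* Condition (3) is strict at $\bar S$, so it holds nearby. Apply Theorem 3.3 and (12) to the rigid matrix $\bar S$. For a small enough neighborhood and $\gamma_0$, we get $S_t\to\bar S$, and all $S_t$ and $W_tX$ with $t\ge1$ are as close to $\bar S$ as we wish. Since $g(S_t)=0$ for $t\ge1$ and $16\log3>16$, continuity gives the bound. □

**Where the source's argument breaks.** Put $M=S_tS_\natural^\dagger$. The tangent inequality that the convex proof needs is $\log|\det M^{-1}|\le\operatorname{Tr}M^{-1}-k$, whereas the source uses $\log|\det M|\le\operatorname{Tr}M-k$. Its Lemma 3.2 asserts that (2) preserves the latter inequality. In fact neither is preserved. Take BCA with

$$X=S_\natural=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad S_0=\tfrac13I,\qquad U_0=0.$$

Both inequalities hold initially, as $\log18\le4$ and $-\log18\le-\frac53$. The iterates are $S_t=s_tI$ with $s_{t+1}=\min\{1,s_t+\gamma/s_t\}$. For every $\gamma>0$ they reach the nonoptimal point $I$ in finitely many steps. There the two inequalities read $\log2\le0$ and $-\log2\le-1$. Both are false, and no signed permutation increases either trace.

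**The radius in Theorem 3.3 cannot be a universal multiple of $\sigma$.** Repeat the BCA construction with $k=2$, replacing $H/12$ by $aQ$. Here $Q$ is the rotation through $\theta\in(0,\pi/4)$, and $\cos\theta<a<1$. The entries of $Q/a$ have modulus below $1$, so $aQS_\natural$ is again rigid and gives a nonoptimal fixed point. Symmetry under a quarter turn gives $S_\natural S_\natural^\top=\sigma^2I$. Measured from $S_\natural$, this fixed point has $d_1/\sigma\le\|aQ-I\|+O(\gamma)$. This is arbitrarily small once $\theta$, and then $\gamma$, is small.

## 5 CONCLUSION

The trace–determinant condition (3) does not guarantee that L-ADMM finds a global optimum. Sufficient scattering does guarantee a basin of attraction, in which the $1/T$ bound follows from the identity (10) and the error bound (6). The size of that basin depends on the data through $\kappa$, which we have not estimated. Our results do not explain the success of random initialization reported in the source.

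## REFERENCES

Anonymous. Provably convergent nonconvex algorithm for volume optimization-based latent component analyses. Manuscript, n.d.

F. Bian and X. Zhang. A three-operator splitting algorithm for nonconvex sparsity regularization. arXiv:2006.08951, 2020.

J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, 1993.

D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette. Subgradient methods for sharp weakly convex functions. arXiv:1803.02461, 2018.

D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.*, 2017.

X. Fu, K. Huang, and N. D. Sidiropoulos. On identifiability of nonnegative matrix factorization. *IEEE Signal Process. Lett.*, 2018.

X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. *IEEE Trans. Signal Process.*, 2015.

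A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

J. Hu and K. Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. *NeurIPS*, 2023.

C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. *IEEE Trans. Geosci. Remote Sens.*, 2015.

E. D. H. Nguyen, J. J. Suh, X. Jiang, and S. Ma. Exact worst-case convergence rates for Douglas–Rachford and Davis–Yin splitting methods. arXiv:2506.23475, 2025.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

G. Tatli and A. T. Erdogan. Polytopic matrix factorization: Determinant maximization based criterion and identifiability. *IEEE Trans. Signal Process.*, 2021.

Y. Wang, S. Wu, and B. Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. *JMLR*, 2020.

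X. Xie, L. Yang, and Q. Li. Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751, 2026.

# SUPPLEMENTAL MATERIAL

## A RELATED WORKS

### A.1 Operator Splitting

In the variable $Z_t=S_t-U_t$, iteration (2) is the splitting of Davis & Yin (2017) applied to three functions: $g$, the indicator of $\{S:S=SX^\dagger X\}$, and $-\frac12\log\det SS^\top$. Our $d_t$ is the distance from $Z_t$ to a fixed point. This is the standard Lyapunov function for that scheme, and the source uses it too. Section 2 condenses the source's own calculation and introduces no new method. Nguyen et al. (2025) obtain convex rates for this splitting from exact identities.

For nonconvex problems, Bian & Zhang (2020) prove convergence to stationary points using an energy function and the Kurdyka–Łojasiewicz property. They require two of the three functions to have Lipschitz gradients, which fails here. Xie et al. (2026) study local convergence of nonconvex ADMM in connection with strong variational sufficiency.

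### A.2 Sharpness and Identifiability

The idea that linear growth outweighs quadratic nonconvexity near a solution is taken from work on sharp weakly convex functions (Davis et al., 2018). Linear growth of polyhedral functions is classical (Hoffman, 1952; Burke & Ferris, 1993), and Wang et al. (2020) study sharp local minima in dictionary learning. In SCA and NCA, problem (1) is not sharp along row scalings. This is why (6) controls only off-diagonal entries, leaving the diagonal to the curvature of $-\log\det$.

The row-norm estimates and the use of Hadamard's inequality below come from the identifiability literature cited in §1.1.

## B PROOFS OF LEMMAS 3.1 AND 3.2

*Proof of Lemma 3.1.* Let $M$ have rows $m_i^\top$. We claim that

$$g(MS_\natural)-g(S_\natural)\ge\sum_i\|m_i\|-k. \tag{14}$$

We may assume that the left side is finite.

- BCA: maximizing $m_i^\top x$ over the unit ball gives $\|m_i\|\le\|m_i^\top S_\natural\|_\infty\le1$. The left side of (14) is zero.
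- SCA: in the same way, $\|m_i\|\le\|m_i^\top S_\natural\|_1$. Sum over $i$ and use $g(S_\natural)=k$.
- NCA and ACA: $m_i^\top S_\natural\ge0$ puts $m_i$ in the dual of $\mathcal C$. The cone $\mathcal C$ is circular, with axis $\mathbf 1$ and half-angle $\arccos\sqrt{(k-1)/k}$. Its dual has the complementary half-angle $\arccos(1/\sqrt k)$, so $\|m_i\|\le\mathbf 1^\top m_i$ and $\sum_i\|m_i\|\le\mathbf 1^\top M\mathbf 1$. In NCA, $S_\natural\mathbf 1=\mathbf 1$, so the left side of (14) is $\mathbf 1^\top M\mathbf 1-k$. In ACA, $\mathbf 1^\top MS_\natural=\mathbf 1^\top S_\natural$ forces $\mathbf 1^\top M=\mathbf 1^\top$, so $\mathbf 1^\top M\mathbf 1-k=0$.

This proves (14). Since $\|m_i\|\ge M_{ii}$, with equality only if the rest of row $i$ vanishes, (5) follows. For invertible $M$, Hadamard's inequality gives

$$\log|\det M|\le\sum_i\log\|m_i\|\le\sum_i\|m_i\|-k\le g(MS_\natural)-g(S_\natural).$$

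As $f(MA_\natural^\dagger)=f(A_\natural^\dagger)-\log|\det M|$, this proves global optimality. □

*Proof of Lemma 3.2.* We use two classical facts about a polyhedral convex function $\psi$.

1. If the range of a linear map $\mathcal A$ meets the domain of $\psi$, then $\partial(\psi\circ\mathcal A)(x)=\mathcal A^*\partial\psi(\mathcal Ax)$ (Rockafellar, 1970, Theorem 23.9).
2. If $\psi\ge0$ and $\psi$ vanishes somewhere, then $\operatorname{dist}(x,\{\psi=0\})\le c\,\psi(x)$ for some constant $c$ and all $x$. This is the bound of Hoffman (1952), applied to the linear inequalities that describe $\{\psi\le0\}$.

By (5), the identity matrix is a subgradient of $M\mapsto g(MS_\star)$ at $M=I$. Fact 1 gives $G\in\partial g(S_\star)$ with $GS_\star^\top=I$, and $\Lambda_\star=-G$ is a multiplier.

For any such multiplier, consider the nonnegative polyhedral function

$$\psi(E,S)=b(S)+\sum_{ij}\big|\big((I+E)S_\star-S\big)_{ij}\big|.$$

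It vanishes at $(0,S_\star)$. At any zero we have $S=(I+E)S_\star$ and $0=b(S)=g(S)-g(S_\star)-\operatorname{Tr}E$, so $E$ is diagonal by (5). Therefore $\|\operatorname{off}E\|\le\operatorname{dist}((E,S),\{\psi=0\})$ for all $(E,S)$. Fact 2 and the equivalence of norms give (6). □
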